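# The Price of Presmoothing Functional Observations over a Large Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Curves recorded at the nodes of a network are often analyzed in two steps. Each curve is smoothed in time, and the smoothed values are then combined across nodes, one time point at a time. We determine what this costs in the white noise model of Roy and Ghosal, where a graph of dimension $r$ carries a signal of mixed smoothness $\beta$ over the graph and $\gamma$ in time. The rate $n^{-\beta\gamma/(2\beta\gamma+\beta+r\gamma)}$, which they state as minimax, can be improved by a power of $n$. We show that it is nevertheless the exact minimax rate among procedures that apply one common linear smoother to all curves, whatever the second step may be. Any fixed number of common smoothers still loses a power of $n$. On vertex-transitive graphs, so do arbitrary nonlinear common smoothers followed by a linear second step. Two constructions show where this barrier ends. If the nodes use unequal bandwidths, one smoother per node attains the unrestricted minimax rate on every graph of dimension $r$, up to a logarithmic factor when $\beta=r\gamma$. If the two steps are taken in reverse order, the dimension no longer determines the answer. A bounded number of pooled curves per node is never enough when $r=1$ or when the graph is vertex-transitive, but for every $r>1$ it is enough on certain trees of dimension $r$.

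## 1 Introduction

Weather stations, traffic sensors and wearable devices produce one curve per unit, and the units are often linked by a known graph. A convenient way to analyze such data is to treat the two directions in turn. The curves are first smoothed one by one, and a spatial or graph method is then run on the smoothed values at each time. Pointwise functional kriging (Giraldo et al., 2010) and the sandwich smoother (Xiao et al., 2013) have this form. Fan and Zhang (2000) and Reiss et al. (2014) study two-step methods in the opposite order. For estimating the mean and covariance of densely observed curves, presmoothing is asymptotically harmless (Zhang and Chen, 2007). It is natural to hope that the same is true on a graph.

Kirichenko and van Zanten (2017, 2018) defined the dimension $r$ of a large graph and Sobolev classes on it through the graph Laplacian, and obtained optimal rates for scalar observations. Roy and Ghosal (2022) extended this framework to curves. Their Theorem 1 states that the minimax rate is $n^{-\beta\gamma/(2\beta\gamma+\beta+r\gamma)}$, and their priors are designed for that rate. However, their class has dominating mixed smoothness, for which the best projection retains a hyperbolic cross of coefficients (Lin, 2000; Neumann, 2000). Their proof bounds the size of this cross by that of the enclosing rectangle, and then uses the bound as an exact order. The classical calculation gives a faster rate, recalled in (2.5) below. We claim no novelty for it.

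In this paper, we show that the rate of Roy and Ghosal is the exact price of presmoothing with a common linear smoother. The lower bound places no restriction on the second step. It follows from a characterization of the risk of presmoothing that holds on every graph, and it survives, up to a logarithmic factor, an oracle's choice among polynomially many procedures. On vertex-transitive graphs we also allow the smoother to be nonlinear, provided that the second step is linear. We then show that the loss disappears if the nodes use unequal bandwidths, except for a logarithmic factor in one boundary case. Finally, we find exactly the dimensions in which reversing the two steps can remove the loss.

The closest analyses that we know concern specific estimators. Xiao et al. (2013) derive the limit distribution of the sandwich smoother, and Dette and Hu (2026) give upper bounds for kernel and tensor-product estimators of spatially varying mean curves. Lower bounds for linear smoothers on grids (Sadhanala et al., 2016) come from inhomogeneous smoothness, whereas linear estimators are rate-optimal on our class. We know of no earlier lower bound for two-step procedures in which one step is unrestricted. Covering a hyperbolic cross by rectangles is the idea behind the combination technique (Griebel et al., 1992). Giving different resolutions to different units is familiar from multilevel Monte Carlo (Giles, 2008) and distributed estimation (Szabó and van Zanten, 2020).

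We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to constants that do not depend on $n$, and $\#$ for cardinality. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. Section 2 describes the model and the procedures, Section 3 states the results, Section 4 evaluates the exponents, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Model, procedures and preliminaries

Let $G$ be a connected simple graph with $n$ nodes. Its Laplacian $\mathrm L$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n$ and orthonormal eigenvectors $e_1,\ldots,e_n$. A sequence of graphs has *dimension* $r\ge1$ if, for fixed positive constants $C_1,C_2,i_0,\kappa$,
$$C_1(i/n)^{2/r}\le\lambda_i\le C_2(i/n)^{2/r},\qquad i_0\le i\le\kappa n. \tag{2.1}$$
The $r$-dimensional discrete torus is a vertex-transitive example.

At node $v$ we observe $dY_v(t)=f_v(t)\,dt+dB_v(t)$, $t\in[0,1]$, where the $B_v$ are independent Brownian motions. The loss is $\|\hat f-f\|_n^2=n^{-1}\sum_v\int(\hat f_v-f_v)^2$. Throughout, $(\psi_j)$ is an orthonormal basis of $\mathbb L_2[0,1]$ such that, for some $C_0\ge2$,
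$$x/C_0\le\sum_{j\le x}\psi_j(t)^2\le C_0x\qquad\text{for all }x\ge1\text{ and almost all }t. \tag{2.2}$$
The trigonometric and Haar bases qualify. Write $f_v=\sqrt n\sum_{i,j}\theta_{ij}e_i(v)\psi_j$, so that $\|f\|_n^2=\sum\theta_{ij}^2$. The data are equivalent to the independent variables
$$Z_{ij}=n^{-1/2}\sum_ve_i(v)\int\psi_j\,dY_v\sim\mathrm N(\theta_{ij},1/n).$$
This is the canonical model of Roy and Ghosal, whose coefficients are $\sqrt n\,\theta_{ij}$. For $\beta,\gamma,Q>0$, their smoothness class is
$$\mathcal H=\Big\{f:\sum_{i,j}\omega_ij^{2\gamma}\theta_{ij}^2\le Q^2\Big\},\qquad\omega_i=1+(n^{2/r}\lambda_i)^\beta. \tag{2.3}$$
Put $a=\beta/r$, $b=\gamma$ and $s=\min(a,b)$. Condition (2.1) and the monotonicity of the eigenvalues give
$$\omega_i\gtrsim i^{2a}\ \ (i\le n),\qquad\omega_i\lesssim i^{2a}\ \ (i\le\kappa n),\qquad\#\{i':\lambda_{i'}\le\lambda_i\}\lesssim i. \tag{2.4}$$

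For a class $\mathcal C$ of estimators, let $R_n(\mathcal C)=\inf_{\hat f\in\mathcal C}\sup_{f\in\mathcal H}\mathrm E_f\|\hat f-f\|_n^2$. Let $R_n$ be the infimum over all estimators. Under (2.1),
$$R_n\asymp\epsilon_n^2,\qquad\epsilon_n=\begin{cases}n^{-s/(2s+1)},&a\ne b,\\(n/\log n)^{-s/(2s+1)},&a=b.\end{cases} \tag{2.5}$$

We study four classes of two-step procedures. All maps below are jointly measurable, and all kernels $w$ belong to $\mathbb L_2[0,1]$.

* **Common linear presmoothers, $\mathcal P_k$.** For each $t$, choose $k$ kernels $w_{1,t},\ldots,w_{k,t}$. The vector $(\hat f_v(t))_v$ is an arbitrary function of $t$ and the $nk$ smoothed values $\int w_{l,t}\,dY_u$.
* **Common nonlinear presmoothers, $\mathcal N_k$.** Here $\hat f_v(t)=c_v(t)+\sum_u\sum_{l\le k}S_{l,t}(v,u)\phi_{l,t}(Y_u)$. The weights $c$ and $S$ are deterministic, and the $\phi_{l,t}$ are arbitrary real functionals of one curve.
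* **Unequal presmoothers, $\mathcal U$.** This is $\mathcal P_1$, except that the kernel may depend on the node $u$.
* **Pooling first, $\mathcal G_k$.** For each $v$, choose $k$ weight vectors $S_l(v,\cdot)$. The curve $\hat f_v$ is an arbitrary function of $v$ and the $k$ pooled curves $\sum_uS_l(v,u)Y_u$.

One of the two steps must be restricted, since a single real number can encode a whole curve.

A *rectangle* is the set of integer points in $[1,x]\times[1,y]$, with $x\le n$. The *projection* on a set $\mathcal D$ of indices is $\hat f_v=\sqrt n\sum_{(i,j)\in\mathcal D}Z_{ij}e_i(v)\psi_j$. If $\mathcal D$ is a union of $k$ rectangles, its nonempty rows have at most $k$ different lengths, and so do its nonempty columns. Hence the projection belongs to $\mathcal P_k$, $\mathcal N_k$ and $\mathcal G_k$. The smallest maximal risk among such projections is
$$\rho_{n,k}=\min_{\mathcal D}\Big\{Q^2\max_{(i,j)\notin\mathcal D}(\omega_ij^{2b})^{-1}+\#\mathcal D/n\Big\},$$
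where $\mathcal D$ ranges over unions of at most $k$ rectangles.

## 3 Main results

We begin with a result that needs no assumption on the geometry. After common linear presmoothing, no second step improves the order of the risk of a projection.

**Theorem 1 (Presmoothing on an arbitrary graph).** *There is a constant $c>0$, depending only on $Q$, $\gamma$ and $C_0$, such that for every graph and every $k\ge1$,*
$$c\,k^{-2}\rho_{n,k}\le R_n(\mathcal P_k)\le\rho_{n,k}.$$

To state the resulting rate, define
$$s_k=\frac{ab(a^k-b^k)}{a^{k+1}-b^{k+1}}\ \ (a\ne b),\qquad s_k=\frac{ks}{k+1}\ \ (a=b),\qquad\epsilon_{n,k}=n^{-s_k/(2s_k+1)}.$$
The numbers $s_k$ increase strictly to $s$, so $\epsilon_{n,k}/\epsilon_n$ grows like a power of $n$, up to a logarithmic factor, for every fixed $k$.

**Theorem 2 (The price of presmoothing).** *Let the graphs have dimension $r$, and fix $k$. Then $R_n(\mathcal P_k)\asymp\epsilon_{n,k}^2$. In particular, the minimax rate with one common linear smoother is*
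$$\epsilon_{n,1}=n^{-\beta\gamma/(2\beta\gamma+\beta+r\gamma)}.$$
*Further, fix $A>0$ and take any $N$ members of $\mathcal P_k$, where $2\le N\le n^A$. Suppose that at each $t$ one of them is selected by a rule that may use all the data and the true $f$. The maximal risk is still $\gtrsim\epsilon_{n,k}^2(\log N)^{-2a}$.*

The last assertion covers bandwidths chosen from a grid by cross-validation, whether globally or locally in time.

The obstruction is that a signal that is constant over the graph must be resolved finely in time. A common smoother therefore has to let high-frequency noise through at every node. The second step cannot remove that noise without also removing signals that vary over the graph and slowly in time.

One might instead threshold each curve, or let each curve choose its own bandwidth from its own data. Such methods are common nonlinear presmoothers.

**Theorem 3 (Nonlinear presmoothers).** *Let the graphs be vertex-transitive of dimension $r$, and fix $k$. Then $R_n(\mathcal N_k)\asymp\epsilon_{n,k}^2$.*

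The same barrier applies to random series priors. Consider priors under which $\theta_{ij}=0$ outside a union $\mathcal D$ of at most $k$ rectangles, while on $\mathcal D$ the $\sqrt n\,\theta_{ij}$ are independent centered normals with variances at least one. We call any mixture of these a *$k$-rectangle prior*.

**Theorem 4 (Random series priors).** *Let the graphs have dimension $r$, and fix $k$. There are $c>0$ and $f^*=f_n^*\in\mathcal H$ such that, for all large $n$, every $k$-rectangle prior satisfies*
$$\Pi\big(\|f-f^*\|_n\le c\,\epsilon_{n,k}\mid Y\big)\le\exp(-n\epsilon_{n,k}^2/32)$$
*for all data. Some $k$-rectangle prior contracts at the rate $\epsilon_{n,k}$ uniformly over $\mathcal H$.*

The prior in Theorem 4 of Roy and Ghosal (2022) is a $1$-rectangle prior. No choice of the distribution of its truncation levels can therefore improve their exponent.

We now show where the barrier ends. Call a sequence of graphs *delocalized* if
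$$\max_v\sum_{i\le x}e_i(v)^2\lesssim x/n\qquad\text{for all }x\ge1. \tag{3.1}$$
Vertex-transitive graphs of dimension $r$ are delocalized by (2.4), because their spectral projections have constant diagonals. All graphs of dimension $1$ are delocalized by Lemma 8 in the appendix.

**Theorem 5 (Unequal bandwidths).** *Let the graphs have dimension $r$.*

*(i) If $\beta\ne r\gamma$, then $R_n(\mathcal U)\asymp R_n$.*

*(ii) If $\beta=r\gamma$, then $R_n(\mathcal U)\lesssim(n/\log^2n)^{-2s/(2s+1)}$. This order is exact if the graphs are delocalized.*

*The upper bounds are attained by ordinary truncated series smoothers, with deterministic node-dependent truncation levels, followed by a linear second step.*

The procedure in Theorem 5 has the same information budget as those in $\mathcal P_1$, namely one number per node at each time. The whole polynomial loss in Theorem 2 thus comes from treating the curves alike.

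Theorem 2 gives the same answer on all graphs of a given dimension. This is no longer true when the steps are reversed.

**Theorem 6 (Pooling first).**

*(i) On delocalized graphs of dimension $r$, and hence on all graphs of dimension $1$, for every fixed $k$ there is a fixed $K$ such that $R_n(\mathcal G_k)\gtrsim\epsilon_{n,K}^2$. On vertex-transitive graphs of dimension $r$, $R_n(\mathcal G_k)\asymp\epsilon_{n,k}^2$.*

*(ii) For every $r>1$ there is a sequence of trees of dimension $r$ on which, for all $\beta,\gamma>0$, some fixed $k$ gives $R_n(\mathcal G_k)\asymp R_n$. If $r>2$, one may take $k=2$.*

Thus a graph of dimension $r$ on which boundedly many pooled curves are optimal exists if and only if $r>1$. On the trees in (ii), the order of the two steps changes the polynomial rate.

## 4 Numerical illustrations

The table gives the exponent $p$ in the rate $n^{-p}$. The entries are computed from the formulas above and are not simulated.

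| $(r,\beta,\gamma)$ | One common smoother | Two | Three | Unequal bandwidths |
|---|---|---|---|---|
| $(2,2,2)$ | $2/7$ | $6/19$ | $14/43$ | $1/3$ |
| $(2,2,1)$ | $1/4$ | $2/7$ | $3/10$ | $1/3$, up to a logarithm |
| $(4,2,2)$ | $2/9$ | $10/41$ | $42/169$ | $1/4$ |

The last column is also the unrestricted minimax exponent. In the third row, two pooled curves per node give $10/41$ on the four-dimensional torus and $1/4$ on the tree of Theorem 6, although the eigenvalues of both graphs satisfy (2.1) with $r=4$.

## 5 Discussion

Our lower bounds concern the information that passes from one step to the next. They do not rule out separable prior covariances. The posterior mean under such a prior is generally not a two-step procedure with bounded $k$.

We have assumed continuous observation of the curves, and the upper bounds use the values of $\beta$ and $\gamma$. Theorem 3 is proved only for vertex-transitive graphs. We do not determine $R_n(\mathcal G_k)$ on a general graph. By Theorem 6, such a formula would have to use more than the order of growth of the eigenvalues.

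## Appendix: Proofs

The first lemma is a standard Chernoff bound. The second follows the spectral embedding argument of Lyons and Oveis Gharan (2018).

**Lemma 7.** *Let $X$ be a Gaussian vector with covariance $\Gamma$, and let $\nu=\operatorname{tr}\Gamma>0$. For every $x$,*
$$\mathrm P(\|X-x\|^2\le\nu/2)\le\exp\{-\nu/(16\|\Gamma\|)\}\le e^{-1/16}.$$

*Proof.* Let $\nu_i$ be the eigenvalues of $\Gamma$. For $u>0$,
$$\mathrm Ee^{-u\|X-x\|^2}\le\prod_i(1+2u\nu_i)^{-1/2}\le\exp(-u\nu+u^2\nu\|\Gamma\|).$$
Apply Markov's inequality with $u=1/(4\|\Gamma\|)$. ∎

**Lemma 8.** *On every connected simple graph, $\sum_{i:\lambda_i\le z}e_i(v)^2\le4\max(1/n,\sqrt z)$ for all $v$ and $z>0$.*

*Proof.* Call the sum $\tau$ and put $g=\tau^{-1/2}\sum_{\lambda_i\le z}e_i(v)e_i$. Then $\|g\|=1$, $g(v)=\sqrt\tau$ and $g^{\mathrm T}\mathrm Lg\le z$. By the Cauchy–Schwarz inequality along a shortest path, $g\ge\sqrt\tau/2$ at all nodes within distance $\tau/(4z)$ of $v$. There are at least $\min\{n,\tau/(4z)\}$ such nodes. Hence $1\ge(\tau/4)\min\{n,\tau/(4z)\}$. ∎

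*Proof of (2.5).* For $\delta>0$, let $\mathcal D_\delta=\{(i,j):\omega_ij^{2b}\le1/\delta\}$. Give independent random signs to coefficients of size $Q(\delta/\#\mathcal D_\delta)^{1/2}$ on $\mathcal D_\delta$, and set the others to zero. This prior is supported on $\mathcal H$. If $\#\mathcal D_\delta\ge n\delta$, each coefficient is at most $Q$ times the noise level, so its Bayes risk is at least a multiple of its square. Thus
$$\#\mathcal D_\delta\ge n\delta\quad\Longrightarrow\quad R_n\ge c(Q)\delta. \tag{A.1}$$
The cross $\mathcal D^*(\epsilon)=\{(i,j):i^aj^b\le1/\epsilon\}$ has cardinality of order $\epsilon^{-1/s}$ if $a\ne b$, and $\epsilon^{-1/s}\log(1/\epsilon)$ if $a=b$. So $\#\mathcal D^*(\epsilon_n)\asymp n\epsilon_n^2$, and $\epsilon_n^{-1/a}\le n^{1/(2s+1)}$. By (2.4), projection on $\mathcal D^*(\epsilon_n)$ gives the upper bound. The lower bound is (A.1) with $\delta$ a small multiple of $\epsilon_n^2$. ∎

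We next construct the priors for the lower bounds. Put $\Lambda=2C_0^2\ge8$, and for $x\ge1$ let $\mathcal B(x)$ be the set of integers in $(x/\Lambda,x]$. Then
$$x/4\le\#\mathcal B(x)\le x,\qquad x/(2C_0)\le\sum_{j\in\mathcal B(x)}\psi_j(t)^2\le C_0x. \tag{A.2}$$
A *ladder* of length $K$ and height $\delta$ consists of disjoint nonempty sets $\mathcal I_0,\ldots,\mathcal I_K\subset\{1,\ldots,n\}$ and disjoint sets $\mathcal J_l=\mathcal B(y_l)$, $0\le l\le K$. Their cardinalities $I_l$ and $J_l$ are required to satisfy
$$\delta\sum_{l\le m}y_m^{2b}\max_{i\in\mathcal I_l}\omega_i\le Q^2/40,\qquad I_lJ_m\ge n\delta\quad\text{for }l>m. \tag{A.3}$$
Under the associated prior $\Pi$, the $\theta_{ij}$ are independent $\mathrm N(0,\delta/(I_lJ_m))$ on $\mathcal I_l\times\mathcal J_m$ for $l\le m$, and zero elsewhere. Markov's inequality gives $\Pi(\mathcal H^c)\le1/40$.

Let $\mathrm U$ be a $d\times d$ matrix with entries $\mathrm U_{lm}=1$ for $l\le m$ and $0$ otherwise. Its inverse is the identity minus a shift, so $\|\mathrm Ux\|\ge\|x\|/2$. Applying $\mathrm M-\mathrm U$ to an orthonormal basis of the kernel of $\mathrm M$ gives, for every $d\times d$ matrix $\mathrm M$,
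$$\|\mathrm M-\mathrm U\|_F^2\ge(d-\operatorname{rank}\mathrm M)/4. \tag{A.4}$$

**Lemma 9.** *Consider a ladder of length $k$ and height $\delta$.*

*(i) Fix $t$ satisfying (2.2), and fix $k$ kernels. Put $X_i=\sum_j\theta_{ij}\psi_j(t)$. Under $\Pi$, given the $nk$ smoothed values, $X$ is Gaussian with a deterministic covariance $\Gamma$ such that $\operatorname{tr}\Gamma\ge\delta/(8C_0)$ and $\|\Gamma\|\le\operatorname{tr}\Gamma/\min_lI_l$.*

*(ii) If $\min_lI_l\ge1+16\log N$, any selection at each $t$ among $N\ge1$ members of $\mathcal P_k$ has maximal risk at least $\delta/(480C_0)$.*

*Proof.* Let $W\subset\ell_2$ be the span of the coefficient sequences of the kernels. After an orthogonal transformation over the nodes, the smoothed values are equivalent to the variables $\sum_jw_jZ_{ij}$, for $w\in W$ and $i\le n$. The rows $i$ are independent, so $\Gamma$ is diagonal. Gaussian conditional expectations are linear. Hence, for $i\in\mathcal I_l$,
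$$\Gamma_{ii}=\min_{w\in W}\Big\{\sum_{m\ge l}\frac{\delta}{I_lJ_m}\sum_{j\in\mathcal J_m}(\psi_j(t)-w_j)^2+\frac1n\sum_jw_j^2\Big\}.$$
This value is the same for all $i\in\mathcal I_l$, which proves the bound on $\|\Gamma\|$.

Let $w^l$ be a minimizer, and put
$$p_m=\sum_{j\in\mathcal J_m}\psi_j(t)^2,\qquad\mathrm M_{lm}=p_m^{-1}\sum_{j\in\mathcal J_m}w^l_j\psi_j(t).$$
Each row of $\mathrm M$ is the image of an element of $W$ under one linear map. Therefore $\operatorname{rank}\mathrm M\le k$. By the Cauchy–Schwarz inequality, followed by (A.2), (A.3) and (A.4),
$$\operatorname{tr}\Gamma\ge\sum_{l\le m}\frac{\delta p_m}{J_m}(1-\mathrm M_{lm})^2+\sum_{l>m}\frac{I_lp_m}{n}\mathrm M_{lm}^2\ge\frac{\delta}{2C_0}\|\mathrm M-\mathrm U\|_F^2\ge\frac{\delta}{8C_0}.$$

For (ii), the loss at time $t$, averaged over the nodes, equals $\|\hat X-X\|^2$, where $\hat X$ is the corresponding transform of $\hat f(t)$. Apply Lemma 7 to each candidate, conditionally on its own smoothed values. The probability that some candidate has loss at most $\delta/(16C_0)$ is at most $N\exp(-\min_lI_l/16)\le e^{-1/16}$. So, with probability at least $1-e^{-1/16}-1/40>1/30$, we have $f\in\mathcal H$ and every candidate has a larger loss. Take the expectation on the event $\{f\in\mathcal H\}$ and integrate over $t$. ∎

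*Proof of Theorem 1.* The upper bound holds by definition. Put $\delta_0=\rho_{n,k}/(2Q^2+2k\Lambda)$. If $\#\mathcal D_{\delta_0}\ge n\delta_0$, then (A.1) proves the lower bound. Assume the contrary.

Let $y(i)$ be the length of row $i$ of $\mathcal D_{\delta_0}$, with $y(i)=0$ for $i>n$. This is nonincreasing, so $i\,y(i)<n\delta_0$ for all $i$. Start with $x_0=1$. As long as $y_l=y(x_l)\ge1$, set $x_{l+1}=\lceil\Lambda n\delta_0/y_l\rceil$. It follows that
$$x_{l+1}>\Lambda x_l,\qquad y_{l+1}<y_l/\Lambda,\qquad x_{l+1}y_l\ge\Lambda n\delta_0.$$
The rectangle with sides $\min(n,x_{l+1}-1)$ and $y_l$ has at most $\Lambda n\delta_0$ points. It covers the rows $x_l\le i<x_{l+1}$ of $\mathcal D_{\delta_0}$. If $y_l=0$ for some $l\le k$, at most $k$ such rectangles cover $\mathcal D_{\delta_0}$. This would give $\rho_{n,k}\le(Q^2+k\Lambda)\delta_0=\rho_{n,k}/2$, which is impossible.

Thus $y_k\ge1$ and $x_k\le n$. Take $\mathcal I_l=\mathcal B(x_l)$ and $\mathcal J_l=\mathcal B(y_l)$. Since $\omega_{x_l}y_l^{2b}\le1/\delta_0$,
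$$\sum_{l\le m}\omega_{x_l}y_m^{2b}\le\frac{k+1}{\delta_0(1-\Lambda^{-2b})},\qquad I_lJ_m\ge n\delta_0/2\quad(l>m).$$
These sets form a ladder of height $c\delta_0/k$, with $c=c(Q,b,C_0)$. Apply Lemma 9 with $N=1$. ∎

*Proof of Theorem 2.* Put $q=a/b$, $g_0=0$ and $g_{l+1}=1+qg_l$. A direct calculation gives $1/s_k=1/b+1/(ag_k)$. For $0<\epsilon<1$, define
$$x_l=\epsilon^{-g_l/(ag_k)},\qquad y_l=(\epsilon x_l^a)^{-1/b},\qquad0\le l\le k.$$
Then
$$x_0=y_k=1,\qquad x_l^ay_l^b=1/\epsilon,\qquad x_{l+1}y_l=\epsilon^{-1/s_k}. \tag{A.5}$$
The $k$ rectangles $[1,x_{l+1}]\times[1,y_l]$ cover $\mathcal D^*(\epsilon)$. Take $\epsilon=\epsilon_{n,k}$, for which $\epsilon^{-1/s_k}=n\epsilon^2$. By (2.4), projection on their union has risk $\lesssim\epsilon^2$.

For the lower bounds, let $H=1$ if $N=1$, and $H=70\log N$ otherwise. Take $\mathcal J_l=\mathcal B(y_l)$. Let $\mathcal I_l$ consist of all $i$ whose eigenvalue equals that of some index in $\mathcal B(Hx_l)$. By (2.4),
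$$Hx_l/4\le I_l\le\max\mathcal I_l\le CHx_l, \tag{A.6}$$
where $C$ does not depend on $k$. The ratios $x_{l+1}/x_l$ and $y_l/y_{l+1}$ are positive powers of $n$, and $x_k\le n^{1/(2s_k+1)}$. So, for large $n$, the sets are disjoint and $\max\mathcal I_k\le\kappa n$. By (2.4) and (A.5), they form a ladder of height $\delta\asymp\epsilon^2H^{-2a}$. Moreover, $I_l\ge1+16\log N$. Lemma 9 completes the proof. ∎

*Proof of Theorem 3.* The projection just used gives the upper bound. For the lower bound, take the preceding ladder with $H=1$, so that $\delta\asymp\epsilon_{n,k}^2$. We shall replace a nonlinear procedure by a linear one.

Each $\mathcal I_l$ indexes a sum of eigenspaces, so transitivity gives $\sum_{i\in\mathcal I_l}e_i(u)^2=I_l/n$. Under $\Pi$, all the curves $f_u$ therefore have the same centered Gaussian law on $F=\operatorname{span}\{\psi_j:j\in\bigcup_l\mathcal J_l\}$. We have $\mathrm E\|f_u\|^2\lesssim\delta$ and $\mathrm Ef_u(t)^2\lesssim\delta$. In particular, $\mathrm Ee^{4\|f_u\|^2}\le2$ for large $n$.

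We also need a sharper bound on $\Pi(\mathcal H^c)$. The quadratic form in (2.3) is distributed as $\sum\alpha_{ij}\xi_{ij}^2$, where the $\xi_{ij}$ are independent standard normals and $\sum\alpha_{ij}\le Q^2/40$. On $\mathcal I_l\times\mathcal J_m$,
$$\alpha_{ij}\lesssim(y_m/y_l)^{2b}/(x_ly_m)\lesssim n^{-c}$$
for some $c>0$. Here we use $y_m/y_l$ when $l<m$, and $x_ly_l\ge\epsilon_{n,k}^{-1/\max(a,b)}$ when $l=m$. Chernoff's bound with parameter $1/(4\max\alpha_{ij})$ gives $\Pi(\mathcal H^c)\le n^{-2}$ for large $n$.

Let $\hat f\in\mathcal N_k$ have finite maximal risk, and let $P_h$ be the law of one observed curve with drift $h$. For almost every $t$, we can write
$$\hat f_v(t)=c_v+\sum_ug_{vu}(Y_u),$$
where the $g_{vu}$ are centered elements of $\mathbb L_2(P_0)$ that span a space of dimension at most $k$. The mean squared error at $(v,t)$ when $f=0$ is $V_v=c_v^2+\sum_u\|g_{vu}\|_2^2$.

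For $g$ in this space and $h\in F$, put $\mu_g(h)=\int gL_h\,dP_0$, where $L_h=dP_h/dP_0$. For a unit vector $x\in F$, the Cameron–Martin formula gives
$$\|L_h\|_2^2=e^{\|h\|^2},\qquad\|\partial_xL_h\|_2^2=e^{\|h\|^2}(1+\langle x,h\rangle^2).$$
So both $|\mu_g(h)|$ and $\|\nabla\mu_g(h)\|$ are at most $\|g\|_2e^{\|h\|^2}$. Define $w_g=\mathrm E\nabla\mu_g(f_u)\in F$. This does not depend on $u$, is linear in $g$, and satisfies $\|w_g\|\le2\|g\|_2$.

The estimator $\tilde f_v(t)=\sum_u\int w_{g_{vu}}\,dY_u$ uses at most $k$ common linear kernels, and its variance is at most $4V_v$. Let
$$b_v(f)=c_v+\sum_u\mu_{g_{vu}}(f_u)-f_v(t)$$
be the bias of $\hat f_v(t)$. By Gaussian integration by parts, the bias of $\tilde f_v(t)$ is the orthogonal projection of $b_v$, in $\mathbb L_2(\Pi)$, on the linear functions of $\theta$. Lemma 9(i) therefore gives
$$\frac{\delta}{8C_0}\le\frac1n\sum_v(\mathrm E_\Pi b_v^2+4V_v).$$
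Finally, by the triangle inequality in $\mathbb L_4(\Pi)$,
$$(\mathrm E_\Pi b_v^4)^{1/2}\lesssim\Big(|c_v|+\sum_u\|g_{vu}\|_2+\sqrt\delta\Big)^2\lesssim nV_v+\delta.$$
By the Cauchy–Schwarz inequality, the contribution of $\mathcal H^c$ to $\mathrm E_\Pi b_v^2$ is $\lesssim V_v+\delta/n$. After averaging over $v$ and integrating over $t$, both $V_v$ and the contribution of $\mathcal H$ are bounded by the maximal risk. That risk is therefore $\gtrsim\delta$. ∎

*Proof of Theorem 4.* Use (A.5) with $\epsilon=\epsilon_{n,k}$. Let $f^*$ have coefficients $c'\epsilon$ at the $k+1$ points $(\lceil x_l\rceil,\lceil y_l\rceil)$, and zero elsewhere. For small $c'$, we have $f^*\in\mathcal H$.

Condition on a component of the prior. If its set $\mathcal D$ misses one of these points, then $\|f-f^*\|_n\ge c'\epsilon$ surely. Otherwise one rectangle contains two of them, so $\#\mathcal D\ge n\epsilon^2$. The conditional posterior is Gaussian, with independent coordinates whose variances on $\mathcal D$ lie in $[1/(2n),1/n]$. By Lemma 7, it gives mass at most $e^{-n\epsilon^2/32}$ to the ball of radius $\epsilon/2$ around $f^*$. Take $c<\min(c',1/2)$ and average over the components.

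For the last assertion, let $\mathcal D$ be the union of the rectangles following (A.5), with $\theta_{ij}\sim\mathrm N(0,1)$ on $\mathcal D$. By conjugacy, the expected posterior squared distance to any truth in $\mathcal H$ is $\lesssim\#\mathcal D/n+\epsilon^2+n^{-2}\lesssim\epsilon^2$. ∎

*Proof of Theorem 5.* Let $\epsilon=\epsilon_n$ if $a\ne b$, and $\epsilon=(n/\log^2n)^{-s/(2s+1)}$ if $a=b$. Put $\bar m=\lceil\log_2\epsilon^{-1/b}\rceil$. For $0\le m\le\bar m$, choose probabilities $p_m$ proportional to $(1+m)^{-2}+(1+\bar m-m)^{-2}$ if $a\ne b$, and all equal if $a=b$. In both cases $p_m\gtrsim(\log n)^{-2}$.

Let $z=(\log n)^{-8}$, and let $\mathrm E_z$ be the matrix whose columns are the $e_i$ with $\lambda_i\le z$. By Lemma 8, its rows have squared norms at most $4(\log n)^{-4}$ for large $n$. Assign the nodes independently to groups $A_m$ with probabilities $p_m$, and let $\mathrm A_m$ be the submatrix of $\mathrm E_z$ with rows in $A_m$.

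We use the matrix Chernoff inequality (Tropp, 2012), as in random sampling on graphs (Puy et al., 2018). It states that if independent positive semidefinite $d\times d$ matrices have norms at most $\tau$ and expectations summing to the identity, then their sum has an eigenvalue at most $1/2$ with probability at most $de^{-1/(8\tau)}$. We apply it to $p_m^{-1}\mathrm A_m^{\mathrm T}\mathrm A_m$, with $\tau\lesssim(\log n)^{-2}$. With probability tending to one,
$$\|(\mathrm A_m^{\mathrm T}\mathrm A_m)^{-1}\|\le2/p_m\qquad\text{for all }m. \tag{A.7}$$
Fix one partition with this property.

A node $u\in A_m$ reports $\sum_{j\le2^m}\psi_j(t)\int\psi_j\,dY_u$. At each $t$, regress the reports of each group on the columns of $\mathrm A_m$ by least squares. For $i\le\epsilon^{-1/a}$, let $m(i)$ be the smallest $m\ge0$ with $2^m\ge(\epsilon i^a)^{-1/b}$. These indices satisfy $\lambda_i\le z$ for large $n$. Take the coefficient of $e_i$ from the regression for group $m(i)$, and set all other coefficients to zero.

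This estimator retains every coefficient in $\mathcal D^*(\epsilon)$. The number $N_m$ of indices with $m(i)=m$ satisfies $N_m\le(\epsilon2^{(m-1)b})^{-1/a}$. By (A.7), each retained coefficient from group $m$ has variance at most $2/(np_m)$. Their total squared bias is at most
$$\frac2{p_m}\sum_{i:\lambda_i>z}\sum_j\theta_{ij}^2\le\frac{2Q^2}{p_m}n^{-2a}z^{-\beta}.$$
Hence the risk is at most a multiple of
$$\epsilon^2+\frac{\epsilon^{-1/a}}{n}\sum_m\frac{2^{m(1-b/a)}}{p_m}+n^{-2a}(\log n)^{3+8\beta}.$$
The last term is $o(\epsilon^2)$. If $a\ne b$, the sum is dominated by one of its ends, and the middle term is $\lesssim\epsilon^{-1/s}/n$. If $a=b$, the middle term is $\lesssim\epsilon^{-1/s}\log^2n/n$. This proves the upper bounds, and (i) follows from (2.5).

For the lower bound in (ii), we bound the total information in each report, as in distributed estimation (Barnes et al., 2020). Choose an integer $K$ with $x=\Lambda^K\asymp(n/\log^2n)^{1/(2s+1)}$. Let $\mathcal I_l=\mathcal B(\Lambda^l)$ and $\mathcal J_l=\mathcal B(\Lambda^{K-l})$ for $0\le l\le K$, so that $I_lJ_l\asymp x$. Put independent $\mathrm N(0,\delta/(I_lJ_l))$ priors on the diagonal blocks $\mathcal I_l\times\mathcal J_l$ only. With $\delta=cx^{-2s}/K$ and $c$ small, $\mathcal H^c$ has prior probability at most $1/40$.

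Fix $t$. We may assume that the kernel $w_u$ of each node has norm one. Let $\varphi_l$ be the unit vector proportional to $\sum_{j\in\mathcal J_l}\psi_j(t)\psi_j$, and put $\alpha_{ul}=\langle w_u,\varphi_l\rangle^2$. Then $\sum_l\alpha_{ul}\le1$. For the posterior precision matrix $\mathrm P$ and any unit vector $\xi$, we have $\xi^{\mathrm T}\mathrm P^{-1}\xi\ge1/(\xi^{\mathrm T}\mathrm P\xi)$. So, for $i\in\mathcal I_l$, the posterior variance of $X_i=\sum_j\theta_{ij}\psi_j(t)$ is at least
$$\frac{J_l/(2C_0)}{I_lJ_l/\delta+n\sum_ue_i(u)^2\alpha_{ul}}.$$
By (3.1), the second term in the denominator, averaged over $i\in\mathcal I_l$, is $\lesssim\sum_u\alpha_{ul}$. Jensen's inequality, first over $i$ and then over $l$, shows that the total posterior variance is
$$\gtrsim\sum_l\Big(\frac1\delta+\frac1x\sum_u\alpha_{ul}\Big)^{-1}\gtrsim K\Big(\frac1\delta+\frac n{Kx}\Big)^{-1}\asymp\min\Big(x^{-2s},\frac{K^2x}n\Big)\asymp\epsilon^2.$$
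Lemma 7 turns this into a bound on the maximal risk, exactly as in Lemma 9(ii). ∎

*Proof of Theorem 6(i).* Take the ladder from the proof of Theorem 2 with length $K$ and $H=1$. Its height is $\delta\asymp\epsilon_{n,K}^2$. Put
$$\pi_l(v)=\frac n{I_l}\sum_{i\in\mathcal I_l}e_i(v)^2,\qquad A_v=\{l:\pi_l(v)\ge1/2\}.$$
Fix $v$, and let $W$ be the span of its $k$ weight vectors, written in the basis $(e_i)$. The pooled curves are equivalent to the variables $\sum_iw_iZ_{ij}$, for $w\in W$ and $j\ge1$. The coefficients of $f_v$ are $X_j=\sqrt n\sum_i\theta_{ij}e_i(v)$.

As in Lemma 9, the $X_j$ are conditionally independent, and the best linear predictor uses the same vector $w^m\in W$ for all $j\in\mathcal J_m$. For $l,m\in A_v$, put
$$\mathrm M_{lm}=\{I_l\pi_l(v)\}^{-1}\sum_{i\in\mathcal I_l}w_i^m\sqrt n\,e_i(v).$$
This matrix has rank at most $k$. By the Cauchy–Schwarz inequality, (A.3) and (A.4), the total conditional variance is at least
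$$\sum_{\substack{l,m\in A_v\\l\le m}}\delta\pi_l(v)(1-\mathrm M_{lm})^2+\sum_{\substack{l,m\in A_v\\l>m}}\frac{I_lJ_m}n\pi_l(v)\mathrm M_{lm}^2\ge\frac\delta8(\#A_v-k)_+.$$
Using Lemma 7 as before, the maximal risk is $\gtrsim\delta\,n^{-1}\sum_v(\#A_v-k)_+$.

On vertex-transitive graphs $\pi_l\equiv1$, so we may take $K=k$. The projection from Theorem 2 gives the matching upper bound.

On delocalized graphs, (3.1) and (A.6) give $\pi_l(v)\le C'$, with $C'$ independent of $K$. Since $\pi_l$ has average one, it is at least $1/2$ on a fraction at least $1/(2C')$ of the nodes. Choosing $K+1\ge2C'(k+1)$ makes the average of $\#A_v-k$ at least one. ∎

*Proof of Theorem 6(ii).* **The tree.** Put $\eta=0$ if $r>2$. Otherwise choose $\eta\in(2/r-1,1/r)$, which is possible because $r>1$. In both cases,
$$0\le\eta<1/r<2/r-\eta<1.$$
For $1\le g\le c_0n$, form a *broom*. Its *handle* is a path with $h_g=\lceil(n/g)^\eta\rceil$ nodes. The first of these is joined to a common hub $o$, and the last carries $\ell_g=\lceil(n/g)^{2/r-\eta}\rceil$ leaves. For small $c_0>0$, the brooms and the hub use at most $n/2$ nodes. Attach all remaining nodes directly to $o$ as leaves.

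**Its dimension.** Deleting the row and column of $o$ from $\mathrm L$ leaves an identity block and one block $\mathrm L_g$ for each broom. Put $T_g=h_g\ell_g$, so that $(n/g)^{2/r}\le T_g\le4(n/g)^{2/r}$. The entry $(u,u')$ of $\mathrm L_g^{-1}$ is the number of edges shared by the paths from $u$ and $u'$ to $o$. Its row sums are therefore at most $3T_g$, and the least eigenvalue of $\mathrm L_g$ is at least $1/(3T_g)$. That eigenvalue is also at most $1/T_g$, as is seen from the vector that rises linearly to one along the handle and equals one on the leaves. By interlacing,
$$\lambda_i\le(i/n)^{2/r}\qquad(i\le c_0n). \tag{A.8}$$

Deleting the last handle node from $\mathrm L_g$ leaves the eigenvalues $1$ and $4\sin^2(\pi p/(2h_g))\ge4p^2/h_g^2$, for $1\le p<h_g$. So $\mathrm L_g$ has at most $1+h_g\sqrt z$ eigenvalues in $[0,z]$ when $z<1$. It has none unless $g\le Cx$, where $x=nz^{r/2}$. The total over all brooms is therefore $\lesssim x+x(x/n)^{1/r-\eta}\lesssim x$. Interlacing gives $i-1\lesssim n\lambda_i^{r/2}$ for $i\le c_0n$. Together with (A.8), this proves (2.1).

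**Its eigenvectors.** At a leaf $v$ of the hub, $e_i(v)=e_i(o)/(1-\lambda_i)$ whenever $\lambda_i<1$. Let $\tau=\sum_{\lambda_i\le1/2}e_i(o)^2$. The vector $\sum_{\lambda_i\le1/2}e_i(o)e_i$ has squared norm $\tau$, and is at least $\tau$ at each of these leaves. Since there are at least $n/2$ of them, $\tau\le2/n$. Hence
$$\sum_{\lambda_i\le1/2}e_i(v)^2\le8/n\qquad\text{at the hub and its leaves.} \tag{A.9}$$

On broom $g$, the eigenvalue equation reads $(\mathrm I-\lambda_i\mathrm L_g^{-1})e_i=e_i(o)\mathbf 1$. So $|e_i(v)|\le2|e_i(o)|$ on the broom if $\lambda_i\le1/(6T_g)$. By (A.8), this holds for $i\le24^{-r/2}g$, and it also holds for $i=1$. Let $i_g\asymp g$ be the largest power of two not exceeding $\max(1,24^{-r/2}g)$. Then
$$\sum_{i\le i_g}e_i(v)^2\le8/n\qquad\text{on broom }g. \tag{A.10}$$
An eigenvector with $\lambda_i<1$ is constant on the leaves of a broom. Bessel's inequality for their normalized indicator gives
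$$\sum_{v\text{ a leaf of broom }g}\ \sum_{\lambda_i<1}e_i(v)^2\le1. \tag{A.11}$$

**The estimator.** Let $\epsilon=\epsilon_n$, $I=\epsilon^{-1/a}$, $J=\epsilon^{-1/b}$ and $y(i)=(\epsilon i^a)^{-1/b}$. Note that $J\le\epsilon^{-1/s}\lesssim n\epsilon^2$, and that $\lambda_i\le1/2$ for $i\le I$ when $n$ is large. Node $v$ uses the projection on its own set $\mathcal D_v\supset\mathcal D^*(\epsilon)$. The estimator belongs to $\mathcal G_k$ if every $\mathcal D_v$ is a union of at most $k$ rectangles. Its total variance is $n^{-1}\sum_v\sum_{(i,j)\in\mathcal D_v}e_i(v)^2$.

* The hub, its leaves, and the leaves of brooms with $i_g>I$ use $\mathcal D_0=[1,I]\times[1,J]$. By (A.9) and (A.10), they contribute at most $8J/n$ to the variance.

* The leaves of a broom with $i_g=2^p\le I$ use
$$\mathcal D^{(p)}=\big([1,2^p]\times[1,J]\big)\cup\big([1,I]\times[1,y(2^p)]\big).$$
There are $O(2^p)$ such brooms for each $p$. By (A.10) and (A.11), the total contribution is $\lesssim n^{-1}\{J+\sum_{2^p\le I}2^py(2^p)\}\lesssim\epsilon^2$.

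* If $r>2$, each handle is a single node, and its value in $e_i$ is $1-\lambda_i$ times the value at its leaves. It uses the same set as those leaves, which at most doubles their contribution. Thus $k=2$ rectangles suffice.

* If $r\le2$, all handle nodes use the $k\ge2$ rectangles following (A.5), with the present $\epsilon$. For $1\le x\le I$, apply (A.10) to brooms with $i_g\ge x$. The other brooms have $\lesssim x(n/x)^\eta$ handle nodes in all, and to these we apply Lemma 8 and (A.8). This gives
$$\sum_{v\text{ in a handle}}\ \sum_{i\le x}e_i(v)^2\lesssim1+x(x/n)^{1/r-\eta}.$$
The contribution of the handles is therefore $\lesssim kn^{-1}\{J+\epsilon^{-1/s_k}(I/n)^{1/r-\eta}\}$. Since $I\le n^{1/(2s+1)}$ and $s_k\to s$, this is $\lesssim\epsilon^2$ for a sufficiently large fixed $k$.

It remains to bound the bias. Every $\mathcal D_v$ is contained in $\mathcal D_0$. Split the omitted part at each node into the coefficients outside $\mathcal D_0$ and those in $\mathcal D_0\setminus\mathcal D_v$. The first part is the same for all nodes and has squared norm $\lesssim\epsilon^2$. For the nodes that share a set $\mathcal D$, the second part contributes at most $\sum_{(i,j)\in\mathcal D_0\setminus\mathcal D}\theta_{ij}^2$. This is $\lesssim\epsilon^2$ for the set used by the handles when $r\le2$.

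A pair $(i,j)$ lies in $\mathcal D_0\setminus\mathcal D^{(p)}$ only if $(\epsilon j^b)^{-1/a}<2^p<i$. This requires $\epsilon i^aj^b>1$, and the number of such $p$ is at most
$$1+a^{-1}\log_2(\epsilon i^aj^b)\lesssim(\epsilon i^aj^b)^2.$$
Summing over $p$ and using (2.4) bounds the remaining squared bias by a multiple of $\epsilon^2$. Hence $R_n(\mathcal G_k)\lesssim\epsilon_n^2\asymp R_n$. ∎
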